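# Vertex Sampling for Dense Graphical Models with Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy or the MAP value of a large dense Markov random field can be estimated from the submodel induced on a few random vertices. We determine how the number of vertices needed depends on the number $q$ of states and on the inverse temperature $\beta$. With $\Lambda=1+\min\{\beta,\log q\}$, every algorithm needs $\Omega(\Lambda^2/\varepsilon^2)$ vertices to reach additive error $\varepsilon$. The free energy of a random submodel attains this bound up to a factor $\log(2+\Lambda^{-1}\log(1/\varepsilon))$. For dense constraint satisfaction, the vertex sample complexity is therefore $\Theta(\varepsilon^{-2}\log^2q)$ whenever $\varepsilon\ge q^{-O(1)}$, and within a factor $\log\log(1/\varepsilon)$ of this otherwise. In particular, the subsampling bound $\varepsilon^{-O(1)}\log q$ stated in the literature on free games cannot hold. The upper bound rests on a chaining inequality for maxima of linear functions in which all scales share one information budget.

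## 1 Introduction

Computing the partition function or the most likely configuration of a graphical model is intractable in general. In a dense model, both values can still be approximated by solving the problem on a random set of vertices whose size does not grow with the model (Goldreich et al., 1998; Alon et al., 2003; Jain et al., 2018). The size needed is called the vertex sample complexity.

For a bounded number of states, Bender and Krauthgamer (2026) and Bei and Wu (2026) recently showed that order $\varepsilon^{-2}$ vertices suffice for Max-Cut and for dense constraint satisfaction. Labelling, matching and two-prover problems have many states, and two questions remain for them: *how must the sample grow with the number of states*, and *how does temperature change the answer?* Greedy schemes use $O(\varepsilon^{-4}\log^2q)$ vertices (Mathieu and Schudy, 2008; Yaroslavtsev, 2014). The subsampling theorem of Barak et al. (2011), in the form used by Aaronson et al. (2014), asserts that $\varepsilon^{-O(1)}\log q$ are enough.

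We answer both questions. The square of $\log q$ arises because the states of two vertices can jointly encode a table of $\log^2q$ bits, which a small sample then overfits.

- **Sample complexity (Theorem 1).** At every temperature, order $\Lambda^2/\varepsilon^2$ vertices are necessary for all algorithms, including adaptive ones. They are sufficient when $\varepsilon\ge e^{-O(\Lambda)}$, and sufficient up to a factor $\log\log(1/\varepsilon)$ in general.
- **Failure of logarithmic samples (Proposition 1).** An elementary free game has a constant subsampling bias at every sample size up to a constant times $\log^2q$.
- **Chaining (Theorem 2).** We bound the Rademacher complexity of maxima of $q$ linear functions over a relative entropy ball, losing only the square root of the logarithm of the number of scales.

The idea of gradually replacing the sample by best responses of the population comes from Mathieu and Schudy (2008). Our mean-field lemma adapts Augeri (2021), and chaining with mutual information is due to Asadi et al. (2018). To our knowledge, the lower bound, the joint dependence on $(q,\beta,\varepsilon)$ in the upper bound and the chaining inequality are new.

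## 2 Setup

**Dense models.** Fix an order $r\ge2$. A model with $q\ge2$ states consists of a finite vertex set $V$, a prior $\pi_v$ on $[q]$ for each $v\in V$, and a symmetric potential $w:(V\times[q])^r\to[-1,1]$. For $S\subseteq V$ of size $k\ge r$ and $a\in[q]^S$, let
$$
H_S(a)=\binom kr^{-1}\sum_{R\subseteq S,\,|R|=r}w\big((v,a_v)_{v\in R}\big),\qquad
F(S)=\frac1{\beta k}\log\sum_{a}e^{\beta kH_S(a)}\prod_{v\in S}\pi_v(a_v).
$$
We call $F(S)$ the free energy. For $\beta=\infty$ it is the maximum of $H_S$ over configurations of positive prior probability. This is the MAP value, or the value of a dense Max-$r$-CSP.

**Vertex sample complexity.** An algorithm selects vertices, possibly at random and adaptively. It sees their priors and all values of $w$ among them. We write $k^*(q,\beta,\varepsilon)$ for the least $k$ such that some algorithm selecting at most $k$ vertices estimates $F(V)$ within $\varepsilon$, with probability at least $2/3$, on every model.

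**The mean-field functional.** Let $\mu$ be a distribution on $V$, and let $\kappa=(\kappa_v)$ be distributions on $[q]$ with $\kappa_v\ll\pi_v$. Put $\nu(v,a)=\mu(v)\kappa_v(a)$ and
$$
\Phi(\mu,\kappa)=\langle\nu^{\otimes r},w\rangle-\frac1\beta\sum_v\mu(v)\,\mathrm{KL}(\kappa_v\|\pi_v),\qquad \Phi(\mu)=\max_\kappa\Phi(\mu,\kappa).
$$
The uniform distribution on $S$ is denoted by $\mu_S$.

## 3 Sample complexity at every temperature

Write $\Lambda=1+\min\{\beta,\log q\}$.

**Theorem 1 (Upper and lower bounds).** *There are absolute constants $c,\varepsilon_0>0$, and constants $C_r$ depending only on $r$, such that the following hold for all $q\ge2$ and $\beta\in(0,\infty]$.*

*(i) Upper bound. In every model, a uniformly random $S\subseteq V$ of size $k\ge r$ satisfies*
$$
\mathbb E|F(S)-F(V)|\le C_r\,\Lambda\sqrt{\frac{\log(2+\Lambda^{-1}\log k)}k}.
$$

*(ii) Lower bound. For $0<\varepsilon\le\varepsilon_0$, we have $k^*(q,\beta,\varepsilon)\ge c\Lambda^2/\varepsilon^2$.*

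**Corollary 1.** *For $0<\varepsilon\le\varepsilon_0$,*
$$
c\,\frac{\Lambda^2}{\varepsilon^2}\le k^*(q,\beta,\varepsilon)\le C_r'\,\frac{\Lambda^2}{\varepsilon^2}\log\Big(2+\frac{\log(1/\varepsilon)}\Lambda\Big).
$$
*In particular, for fixed $r$ and $A$, dense Max-$r$-CSP has vertex sample complexity $\Theta(\varepsilon^{-2}\log^2q)$ throughout $q^{-A}\le\varepsilon\le\varepsilon_0$.*

Additional states therefore stop increasing the sample size once $\log q$ exceeds $\beta$.

**Proof idea.** For (i), we replace $F$ by $\Phi$ and interpolate between a set and a random half of it. The derivative along this path is a randomly signed sum of best-response values, which Theorem 2 controls. For (ii), let $L\asymp\Lambda$ and consider an $L\times L$ table whose rows are words of an error-correcting code. A *probe* $(i,j,s)\in[L]^2\times\{\pm1\}$ announces a codeword $a$ for row $i$. A *column* $c\in[L]$ announces a vector $b\in\{\pm1\}^L$. The pair earns
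$$
\tfrac12\,(a_cb_i+\eta\,s\,a_j). \tag{1}
$$
The first term makes all probes of a row agree on one codeword. The second rewards that codeword for fitting the signs $s$. Two answers of $L$ bits thus pose a learning problem with order $L^2$ parameters.

**Free games.** In a free game, two players receive independent uniform questions and answer without communicating. Its value is the largest expected payoff. A random $k$-subgame restricts each player to $k$ independently sampled questions.

**Proposition 1 (Failure of logarithmic samples).** *For every $L\ge100$ there is a free game with at most $2^L$ answers per player, payoffs in $[-1,1]$ and value $1/2$, whose random $k$-subgame has expected value at least $1/2+1/80$ for every $1\le k\le L^2/100$.*

Duplicating each question many times gives a constant bias under sampling without replacement as well. Hence no bound of the form $C(\varepsilon)\log q$ is valid.

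## 4 Chaining for maxima of linear functions

Let $\Omega$ be a finite set with a distribution $\rho$, and let $\Theta$ be a non-empty set of distributions $\theta$ on $\Omega$ with $\mathrm{KL}(\theta\|\rho)\le K$. For $t\in[N]$ and $a\in[q]$, let $z_{t,a}:\Omega\to[-1,1]$, and let $\rho_t$ be a distribution on $[q]$.

**Theorem 2 (Chaining with a shared budget).** *Let $f_1,\dots,f_N:\Theta\to\mathbb R$. Suppose that for every $t$ and $\theta$ there is a distribution $\kappa_t^\theta\le e^\ell\rho_t$ on $[q]$ such that*
$$
f_t(\theta)-f_t(\theta')\le\sum_a\kappa_t^\theta(a)\langle\theta-\theta',z_{t,a}\rangle\qquad\text{for all }\theta'\in\Theta. \tag{2}
$$
*Let $\zeta\in[-1,1]^N$ be a random vector with finitely many values and $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{\|v\|^2}$ for all $v$. Then, with $D=1+K+\ell$ and an absolute constant $C$,*
$$
\mathbb E\sup_{\theta\in\Theta}\sum_t\zeta_tf_t(\theta)\le C\,D\sqrt{N\log(2+D^{-1}\log N)}.
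$$

Condition (2) holds with $\ell=\log q$ for $f_t(\theta)=\max_a\langle\theta,z_{t,a}\rangle$ and for its softmax versions.

The proof reveals the maximizing $\theta$ in stages. Stage $j$ spends one unit of entropy only in return for $2^{-j}$ units of progress, and the total progress is $O(D)$. The active label $a$ is controlled through the information that each stage reveals about it, which adds up to at most $\ell$. A covering argument would instead pay $K$ and $\log q$ at every scale.

## 5 Related work

For Boolean constraints, Alon et al. (2003) proved a vertex sample bound of order $\varepsilon^{-4}\log(1/\varepsilon)$, and Rudelson and Vershynin (2007) and Mathieu and Schudy (2008) obtained bounds of order $\varepsilon^{-4}$. Jain et al. (2018) gave a bound of order $\varepsilon^{-8}\log(1/\varepsilon)$ for the free energy of binary models. The optimal order $\varepsilon^{-2}$ is due to Bender and Krauthgamer (2026) for Max-Cut, and to Bei and Wu (2026) for fixed arity and constant alphabets.

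The row and column check in (1) follows the square-root Merlin–Arthur protocols of Aaronson and Wigderson (2009). Bounding a selection bias by mutual information is due to Russo and Zou (2016). Our splitting rule is an entropy increment in the style of Tao (2006), and the summation over scales is related to van Handel (2018). Lemma A.9 uses the known link between least-squares error and Gaussian suprema (Chatterjee, 2014), which also underlies estimation-theoretic proofs of the majorizing measure theorem.

## 6 Discussion and limitations

The sample size is governed by the square of the information that one vertex can carry. That information is limited both by the alphabet and by the temperature. For $\varepsilon\ge e^{-O(\Lambda)}$, neither bias correction nor adaptive selection of vertices improves on the plain submodel estimate by more than a constant factor.

**Limitations.** When $\log(1/\varepsilon)\gg\Lambda$, our bounds differ by a factor of order at most $\log\log(1/\varepsilon)$, which we have not removed. For constraint satisfaction with constant $q$, the bound of Bei and Wu (2026) is sharper by this factor. We do not optimize the dependence on $r$, and we make no claim about running time.

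## A Proofs

**Conventions.** Logarithms are natural. The constants $C$ and $C_r$ may change between lines. We use Pinsker's inequality $\|Q-P\|_1^2\le2\mathrm{KL}(Q\|P)$ and the Donsker–Varadhan inequality
$$
\mathbb E_QX\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^X. \tag{DV}
$$
The proof of Theorem 2, in Appendix A.5, uses only Lemma A.1.

### A.1 Preliminaries

**Lemma A.1 (Change of measure).** *Let $X$ be a random variable on a finite probability space with law $P$, and let $Q\ll P$.*

*(a) If $\mathbb E_P[X\mid A]^2\le2\log(e/P(A))$ for all events of positive probability, then $\mathbb E_Pe^{X^2/8}\le3$.*

*(b) If $\mathbb E_Pe^{X^2/8}\le3$ and $\mathbb E_PX=0$, then $(\mathbb E_QX)^2\le64\,\mathrm{KL}(Q\|P)$.*

*(c) If $\mathbb E_Pe^{X^2/8}\le3$ and $M\ge1$, then $\mathbb E_QX^2\le16M\,\mathrm{KL}(Q\|P)+2\mathbb E_PX^2+24e^{-M}$.*

*Proof.* (a) The events $\{\pm X\ge x\}$ give $P(X^2/8\ge y)\le2e^{1-4y}$. Integrating yields $\mathbb E_Pe^{X^2/8}\le1+2e/3<3$.

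(b) Let $Y=X/\sqrt8$. Use $e^x\le x+e^{x^2}$ for $|\lambda|\le1$, and $\lambda Y\le\lambda^2/4+Y^2$ for $|\lambda|>1$. In both cases $\mathbb E_Pe^{\lambda Y}\le e^{2\lambda^2}$. Apply (DV) and optimize over $\lambda$.

(c) Let $Y=X^2/8$. Apply (DV) to $\min\{Y,M\}/M$, using $e^x\le1+2x$ on $[0,1]$, and then to $(Y-M)_+$. This gives
$$
\mathbb E_Q\min\{Y,M\}\le M\,\mathrm{KL}(Q\|P)+2\mathbb E_PY,\qquad \mathbb E_Q(Y-M)_+\le\mathrm{KL}(Q\|P)+3e^{-M}.
$$
Add the two bounds. ∎

**Lemma A.2 (A code).** *Let $\delta=1/10$ and $L\ge100$. There is a multiplicative subgroup $\mathcal C\subseteq\{\pm1\}^L$ such that:*

*(a) distinct codewords differ in more than $\delta L$ coordinates;*

*(b) a uniform codeword is uniform on every set of at most $\delta L$ coordinates;*

*(c) some coset $\mathcal C'$ has Hamming distance more than $\delta L$ from $\mathcal C$.*

*Proof.* A Hamming ball of radius $\delta L$ has at most $2^{0.47L}$ points. Take a uniformly random linear code of dimension $\lfloor L/2\rfloor$. The expected number of non-zero words of weight at most $\delta L$ in the code or its dual is at most $(1+\sqrt2)2^{-0.03L}<1$. This gives (a) and (b). The balls around codewords cover at most $2^{0.97L}$ points, which gives (c). ∎

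### A.2 Theorem 1(i): the upper bound

Let $\ell=\min\{2r\beta,\log q\}$. Put $\rho_v=\pi_v$ if $2r\beta\le\log q$, and let $\rho_v$ be uniform on $[q]$ otherwise. Let $z_{v,a}=w((v,a),\cdot)$. For a distribution $\theta$ on $(V\times[q])^{r-1}$, define
$$
f_v(\theta)=\max_{\lambda\ll\pi_v}\Big\{\sum_a\lambda(a)\langle\theta,z_{v,a}\rangle-\frac1{r\beta}\mathrm{KL}(\lambda\|\pi_v)\Big\}. \tag{3}
$$

**Lemma A.3 (Best responses).** *Every maximizer $\lambda$ in (3) satisfies $\lambda\le e^\ell\rho_v$, and (2) holds with $\kappa_v^\theta=\lambda$. If $\kappa$ maximizes $\Phi(\mu,\cdot)$ and $\mu(v)>0$, then $\kappa_v$ is a maximizer in (3) for $\theta=\nu^{\otimes(r-1)}$.*

*Proof.* For finite $\beta$ the maximizer is proportional to $\pi_v(a)e^{r\beta\langle\theta,z_{v,a}\rangle}$, so $\lambda\le e^{2r\beta}\pi_v$. Also, every distribution on $[q]$ is at most $q$ times the uniform one. Using $\lambda$ as a candidate for $f_v(\theta')$ gives (2).

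For the last claim, replace $\kappa_v$ by $(1-u)\kappa_v+u\lambda$. The first term of $\Phi$ changes by
$$
ur\mu(v)\sum_a(\lambda-\kappa_v)(a)\langle\theta,z_{v,a}\rangle+O(u^2).
$$
By convexity, the divergence at $v$ increases by at most $u(\mathrm{KL}(\lambda\|\pi_v)-\mathrm{KL}(\kappa_v\|\pi_v))$. If $\lambda$ were strictly better than $\kappa_v$ in (3), a small $u>0$ would increase $\Phi$. ∎

**Lemma A.4 (Mean-field error).** *Every $S$ of size $k\ge r$ satisfies $|F(S)-\Phi(\mu_S)|\le C_r\sqrt{\Lambda/k}$.*

*Proof.* Identify $S$ with $[k]$, and extend $w$ and $H_S$ multilinearly to distributions of states. Tuples with a repeated vertex give $|H_S(\kappa)-\langle\nu^{\otimes r},w\rangle|\le r^2/k$. This proves the lemma for $\beta=\infty$, because $H_S$ attains its maximum at point masses. For finite $\beta$, (DV) gives $F(S)\ge\Phi(\mu_S)-r^2/k$.

For the reverse bound, draw $a$ from the Gibbs measure, and let $p_t$ be the law of $a_t$ given $a_1,\dots,a_{t-1}$. One coordinate changes $\beta kH_S$ by at most $2r\beta$, so $p_t\le e^\ell\rho_t$. By the chain rule,
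$$
F(S)=\mathbb E\Big[H_S(a)-\frac1{\beta k}\sum_t\mathrm{KL}(p_t\|\pi_t)\Big]\le\Phi(\mu_S)+\frac{r^2}k+\mathbb E[H_S(a)-H_S(p)].
$$
For $T\subseteq[k]$ with $|T|<r$ and $b\in[q]^T$, let
$$
M_T(b)=\sum_{t<\min T}\ \sum_{\substack{R\subseteq[t-1]\\|R|=r-1-|T|}}\big(w(a_R,a_t,b)-w(a_R,p_t,b)\big),
$$
where $\min\emptyset=k+1$ and vertex names are suppressed. Replacing $a$ by $p$ in each tuple, from the last index to the first, gives
$$
\binom kr\big(H_S(a)-H_S(p)\big)=\sum_T\mathbb E_{b\sim\otimes_{t\in T}p_t}M_T(b).
$$
For fixed $b$, the variable $M_T(b)$ is a sum of at most $k$ martingale differences bounded by $2B_T$, where $B_T=\binom k{r-1-|T|}$. Hence $\mathbb Ee^{\lambda M_T(b)}\le e^{2\lambda^2kB_T^2}$.

Apply (DV) in $b$ with the fixed reference $\otimes_{t\in T}\rho_t$, then Jensen's inequality, and optimize over $\lambda$. The term indexed by $T$ has expectation at most $B_T\sqrt{8kr\ell}$. Since $\sum_TB_T\le C_rk^{r-1}$, the lemma follows. ∎

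**Lemma A.5 (Halving).** *Let $U\subseteq V$ have size $N$, and let $S\subseteq U$ be a uniformly random set of size $k\ge N/2$. Then*
$$
\mathbb E|\Phi(\mu_S)-\Phi(\mu_U)|\le C_r\Lambda\sqrt{\log(2+\Lambda^{-1}\log N)/N}.
$$

*Proof.* Let $\zeta_v=(N/k)\mathbf 1\{v\in S\}-1\in[-1,1]$ for $v\in U$. The indicators of a uniform subset are negatively associated (Joag-Dev and Proschan, 1983). Thus the moment generating function of a combination with coefficients of one sign is at most the product of the individual ones. Hoeffding's lemma and Cauchy–Schwarz over the two signs give $\mathbb Ee^{\langle x,\zeta\rangle}\le e^{\|x\|^2}$.

Put $\mu_s(v)=(1+s\zeta_v)/N$, so that $\mu_0=\mu_U$ and $\mu_1=\mu_S$. The function $s\mapsto\Phi(\mu_s)$ is a maximum of uniformly Lipschitz polynomials, and so is Lipschitz. Wherever it is differentiable in $(0,1)$, its derivative equals $\partial_s\Phi(\mu_s,\kappa)$ at an optimal $\kappa$. By Lemma A.3,
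$$
\frac d{ds}\Phi(\mu_s)=\frac rN\sum_{v\in U}\zeta_vf_v\big(\nu^{\otimes(r-1)}\big).
$$
Here $\nu\le2e^\ell\nu^\circ$, where $\nu^\circ(v,a)=\rho_v(a)/N$. So $\nu^{\otimes(r-1)}$ lies in the relative entropy ball of radius $K=(r-1)(\ell+\log2)$ around $(\nu^\circ)^{\otimes(r-1)}$. This ball does not depend on $S$, and $\Lambda\le1+K+\ell\le C_r\Lambda$. Apply Theorem 2 to $\zeta$ and to $-\zeta$, and integrate over $s$. ∎

**Proof of (i).** Take nested uniformly random sets of sizes $\min\{2^ik,|V|\}$, $i\ge0$, and apply Lemma A.5 to each consecutive pair of distinct sets. The errors sum to at most
$$
C_r\Lambda\sum_{i\ge0}\sqrt{\frac{\log(2+\Lambda^{-1}(\log k+i+1))}{2^ik}}\le C_r\Lambda\sqrt{\frac{\log(2+\Lambda^{-1}\log k)}k}.
$$
Lemma A.4, applied to $S$ and to $V$, replaces $\Phi$ by $F$. ∎

### A.3 Theorem 1(ii): the lower bound

We may take $r=2$, because averaging a pair potential over the pairs of an $r$-tuple leaves $H_S$ unchanged. Put
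$$
\delta=1/10,\qquad \eta=\delta^2/64,\qquad L=\lfloor\min\{\log_2q,\eta\beta/2\}\rfloor,
$$
and assume for now that $L\ge100$. Identify $2^L$ of the states with $\{\pm1\}^L$.

The *types* are the probes $(i,j,s)$, with prior uniform on the code $\mathcal C$ of Lemma A.2, and the columns $c$, with prior uniform on $\{\pm1\}^L$. The potential is (1) between a probe and a column, and zero otherwise. Fix $0<\gamma\le1/2$. For $\sigma\in\{\pm1\}^{L\times L}$, define a distribution on types by
$$
\mu^\sigma(c)=\frac1{2L},\qquad\mu^\sigma(i,j,s)=\frac{1+\gamma s\sigma_{ij}}{4L^2}.
$$
With an independent random probe and random column, and states drawn from $\kappa$,
$$
\Phi(\mu^\sigma,\kappa)=\tfrac14\mathbb E[a_cb_i+\eta sa_j]-\frac1\beta\sum_x\mu^\sigma(x)\mathrm{KL}(\kappa_x\|\pi_x).
$$
Suppose that all rows $\tau_i$ of a table $\tau$ lie in $\mathcal C$. The substitution $a\mapsto a\tau_i$, $s\mapsto s\tau_{ij}$, $b_i\mapsto b_i\tau_{ic}$ preserves the potential and the priors, and maps $\mu^\sigma$ to $\mu^{\sigma\tau}$, with products taken entrywise. So $\Phi(\mu^\sigma)$ takes a single value $\Phi_1$ when all rows of $\sigma$ lie in $\mathcal C$, and a single value $\Phi_0$ when all lie in $\mathcal C'$.

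**Lemma A.6 (Separation).** $\Phi_1\ge\Phi_0+\gamma\eta\delta/4$.

*Proof.* Let $\sigma$ have rows in $\mathcal C'$, and let $\kappa$ be optimal for $\mu^\sigma$.

*The probes of a row nearly agree.* Giving every type the all-ones state shows that $\Phi_0\ge(1-\eta)/4-L/\beta\ge(1-3\eta)/4$. Hence $\mathbb E[a_cb_i]\ge1-4\eta$ under $\kappa$, that is, $\mathbb P(a_c\ne b_i)\le2\eta$.

Let $a,a'$ be the states of two probes drawn independently from the same random row. Their expected relative distance is at most $4\eta$, so $\mathbb P(a\ne a')\le4\eta/\delta$. If $\tau_i\in\mathcal C$ is the most likely state in row $i$, then also $\mathbb P(a\ne\tau_i)\le4\eta/\delta$. Put $m_{ij}=\sum_s\kappa_{ijs}(a\ne\tau_i)$. Each sign has conditional probability at least $1/4$, so the average of $m_{ij}$ is at most $16\eta/\delta=\delta/4$.

*Changing the table.* Define
$$
g_{ijs}=\tfrac14\mathbb E[a_cb_i+\eta sa_j\mid i,j,s]-\frac1{2\beta}\mathrm{KL}(\kappa_{ijs}\|\pi_{ijs}),\qquad \Delta_{ij}=g_{ij+}-g_{ij-}.
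$$
With the column distributions fixed, $\kappa_{ijs}$ maximizes $g_{ijs}$. Comparing it with $\kappa_{i,j,-s}$ gives
$$
\tfrac\eta2\,\mathbb E_{\kappa_{ij-}}a_j\le\Delta_{ij}\le\tfrac\eta2\,\mathbb E_{\kappa_{ij+}}a_j,
$$
and hence $\tau_{ij}\Delta_{ij}\ge\frac\eta2(1-2m_{ij})$. The tables $\sigma$ and $\tau$ differ in at least $\delta L^2$ entries. Therefore
$$
\Phi_1-\Phi_0\ge\Phi(\mu^\tau,\kappa)-\Phi(\mu^\sigma,\kappa)=\frac\gamma{L^2}\sum_{\sigma_{ij}\ne\tau_{ij}}\tau_{ij}\Delta_{ij}\ge\frac{\gamma\eta}2\Big(\delta-\frac\delta2\Big).\qquad∎
$$

**Lemma A.7 (Indistinguishability).** *Draw the rows of $\sigma$ independently and uniformly, either all from $\mathcal C$ or all from $\mathcal C'$. Then draw $k$ independent types from $\mu^\sigma$. If $k\le2^{-60}L^2/\gamma^2$, the two laws of the sample are within total variation distance $1/10$.*

*Proof.* The sample with its signs erased is independent of $\sigma$. Condition on it, and let $N_{ij}$ count the probes at $(i,j)$. By Pinsker's inequality, the laws of their signs for $\sigma_{ij}=\pm1$ have total variation distance $t_{ij}\le\gamma\sqrt{2N_{ij}}$.

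We can therefore generate the signs by declaring each entry *exposed* with probability $t_{ij}$, independently of the other entries and of $\sigma$. The signs at unexposed entries are drawn from a law that does not depend on $\sigma$. If every row has at most $\delta L$ exposed entries, Lemma A.2(b) shows that the two conditional laws coincide.

For $d=\lceil\delta L\rceil$ distinct entries, the multinomial law gives $\mathbb E\prod N_{ij}\le(k/(2L^2))^d$. By Jensen's inequality, all of them are exposed with probability at most $(\gamma^2k/L^2)^{d/2}\le2^{-3L}$. A union bound over rows and sets of entries gives $L2^L2^{-3L}<1/10$. ∎

**Proof of (ii).** Take $\gamma=16\varepsilon/(\eta\delta)$, which is at most $1/2$ when $\varepsilon_0$ is small. Draw $\sigma$ as in Lemma A.7, and give $n$ vertices independent types from $\mu^\sigma$.

By convexity of relative entropy, $\Phi(\mu_V)$ equals $\Phi$ of the empirical distribution of types. Lemma A.4 and continuity of $\Phi$ show that $F(V)$ tends in probability to $\Phi_1$ or $\Phi_0$ as $n\to\infty$. These values differ by at least $4\varepsilon$. A valid estimator therefore distinguishes the two cases with advantage at least $1/3-o(1)$.

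Given $\sigma$, each newly selected vertex has a fresh independent type, however it was selected, and the types determine everything that the algorithm sees. Lemma A.7 thus forces $k>2^{-60}L^2/\gamma^2\ge c\Lambda^2/\varepsilon^2$.

If $L<100$, then $\Lambda$ is bounded by an absolute constant. Give the vertices independent signs $\xi_v$ of mean $2\varepsilon$ in one case and $-2\varepsilon$ in the other, and let $w=(\xi_u+\xi_v)/2$. Then $F(V)$ is the average sign, and Pinsker's inequality gives $k\ge c/\varepsilon^2$. ∎

**Proof of Corollary 1.** Let $R=\log(2+\Lambda^{-1}\log(1/\varepsilon))$ and $k=\lceil A\Lambda^2R/\varepsilon^2\rceil$ with $A\ge3$. Then $\log(2+\Lambda^{-1}\log k)\le CR\log A$. For $A$ large in terms of $r$, the bound in Theorem 1(i) is at most $\varepsilon/3$, and Markov's inequality applies. If $|V|<k$, the algorithm reads the whole model. ∎

### A.4 Proposition 1: failure of logarithmic samples

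The first player receives a probe and answers in $\mathcal C$. The second receives a column and answers in $\{\pm1\}^L$. The payoff is (1) with $\eta=\delta/2=1/20$.

*The full game.* The answers of the second player form a table. Let $\tau_i$ be a codeword nearest to its $i$th row. Every other codeword is at distance at least $\delta L/2$ from that row. Any answer to $(i,j,s)$ therefore earns at most
$$
\tfrac12\max\{1+\eta s\tau_{ij},\,1-\delta+\eta\}=\tfrac12(1+\eta s\tau_{ij}).
$$
The average over $s$ is $1/2$, and all-ones answers attain it.

*The subgame.* Call a sampled probe good if no other sampled probe has the same $(i,j)$ and its row contains at most $\delta L$ sampled probes. By a union bound and Markov's inequality, a probe fails to be good with probability at most
$$
\frac k{L^2}+\frac{1+k/L}{\delta L}<\frac14.
$$
By Lemma A.2(b), there is a table $\tau$ with rows in $\mathcal C$ and $\tau_{ij}=s$ at every good probe. If both players answer from $\tau$, then $a_cb_i=1$ always, and the expected average of $sa_j$ is at least $1/2$. The expected value is thus at least $1/2+\eta/4=1/2+1/80$. ∎

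### A.5 Theorem 2: chaining with a shared budget

Take the finite set of values of $\zeta$ as the probability space. It suffices to bound $\mathbb E\langle\zeta,f(\theta)\rangle$ for an arbitrary choice $\theta=\theta(\zeta)\in\Theta$.

For $x=(t,a)$, a signed measure $\varphi$ on $\Omega$ and weights $u(x)\ge0$, write
$$
\varphi[x]=\langle\varphi,z_{t,a}\rangle,\qquad\|\varphi\|_u^2=\sum_xu(x)\varphi[x]^2,\qquad|u|=\sum_xu(x).
$$
Let $p(x)=\kappa_t^\theta(a)/N$ and $p^\circ(x)=\rho_t(a)/N$. Both are distributions, and $p\le e^\ell p^\circ$. For an event $A$ or a partition $\mathcal P$, the conditional mean of $\theta$ is written $\theta_A$ or $\theta_{\mathcal P}$. The Shannon entropy of $\mathcal P$ is $\mathrm{Ent}(\mathcal P)$.

**The partitions.** Put $J=\lceil\log_2N\rceil$. We construct nested partitions $\mathcal P_0,\dots,\mathcal P_{J+1}$, with $\mathcal P_0$ trivial and $\mathcal P_{J+1}$ consisting of single points. Write
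$$
\theta_j=\mathbb E[\theta\mid\mathcal P_j],\qquad p_j=\mathbb E[p\mid\mathcal P_j],\qquad u_0=0,\qquad u_j(x)=\max_{i<j}p_i(x).
$$
The weights $u_j$ are determined by $\mathcal P_{j-1}$. For $1\le j\le J$ and $\mathcal P$ refining $\mathcal P_{j-1}$, let
$$
G_j(\mathcal P)=2^j\,\mathbb E\,\mathrm{KL}(\theta_{\mathcal P}\|\rho)+4^j\,\mathbb E\|\theta_{\mathcal P}\|_{u_j}^2.
$$
Starting from $\mathcal P_{j-1}$, split a cell in two whenever this increases $G_j$ at least as much as it increases the entropy. The process terminates, and its result is $\mathcal P_j$.

**Lemma A.8 (Concentration in a cell).** *For $1\le j\le J$, a cell $B$ of $\mathcal P_j$ and a non-empty $A\subseteq B$,*
$$
2^j\mathrm{KL}(\theta_A\|\theta_B)+4^j\|\theta_A-\theta_B\|_{u_j}^2\le\log\frac e{\mathbb P(A\mid B)}. \tag{4}
$$
*For $0\le j\le J$ and every $x$,*
$$
\mathbb E\big[\exp\big(2^j(\theta-\theta_j)[x]^2/8\big)\,\big|\,\mathcal P_j\big]\le3. \tag{5}
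$$

*Proof.* The case $A=B$ is trivial, so let $\alpha=\mathbb P(A\mid B)<1$. Splitting off $A$ would increase $G_j$ by at least $\mathbb P(B)\alpha$ times the left side of (4). It would increase the entropy by at most $\mathbb P(B)\alpha\log(e/\alpha)$. Since this split was not made, (4) holds. Pinsker's inequality and Lemma A.1(a) give (5) for $j\ge1$. For $j=0$, use $|(\theta-\theta_0)[x]|\le2$. ∎

**Lemma A.9 (Total residual and total entropy).** *Let $e_j=2^j\mathbb E\|\theta-\theta_j\|_{u_{j+1}}^2$. Then*
$$
\sum_{j=0}^Je_j\le73D,\qquad\sum_{j=1}^J2^{-j}\mathrm{Ent}(\mathcal P_j)\le300D.
$$

*Proof.* We show that $\theta_j$ is nearly as accurate as any estimator that also sees a noisy observation of $\theta$. We then give such estimators with summable errors.

*Mass of the weights.* The sequence $p_i(x)$ is a non-negative martingale bounded by $e^\ell p^\circ(x)$. Doob's maximal inequality gives
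$$
\mathbb E|u_{J+1}|\le\sum_x\int_0^{e^\ell p^\circ(x)}\min\{1,p_0(x)/y\}\,dy=1+\ell-\mathrm{KL}(p_0\|p^\circ)\le1+\ell. \tag{6}
$$

*A noisy observation helps little.* Fix $1\le j\le J$ and let $s_j=2^j/8$. Observe $Y(x)=s_ju_j(x)\theta[x]+g(x)$, where, given $\zeta$, the $g(x)$ are independent $N(0,u_j(x))$. Comparison with the Gaussian law obtained by replacing $\theta$ with $\theta_j$ gives
$$
I(\zeta;Y\mid\mathcal P_j)\le\tfrac12s_j^2\,\mathbb E\|\theta-\theta_j\|_{u_j}^2.
$$
Within a cell $B$, apply (4) and Lemma A.1(a),(b) to the projections of $2^j(\theta-\theta_B)$ on unit vectors for the weights $u_j$. Every law $Q$ on $B$ then satisfies
$$
4^j\|\mathbb E_Q\theta-\theta_B\|_{u_j}^2\le64\,\mathrm{KL}(Q\|\mathbb P(\cdot\mid B)).
$$
Taking $Q$ to be the posterior given $Y$ and averaging,
$$
\mathbb E\big\|\mathbb E[\theta\mid Y,\mathcal P_j]-\theta_j\big\|_{u_j}^2\le\tfrac12\mathbb E\|\theta-\theta_j\|_{u_j}^2.
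$$
By orthogonality, every estimator $\hat\theta_j$ based on $(Y,\mathcal P_j)$ satisfies
$$
\mathbb E\|\theta-\theta_j\|_{u_j}^2\le2\,\mathbb E\|\theta-\hat\theta_j\|_{u_j}^2. \tag{7}
$$

*Estimators with summable errors.* Fix $\zeta$. For $s>0$, weights $u$ and independent $g(x)\sim N(0,u(x))$, consider the following function of a distribution $\theta'$ on $\Omega$:
$$
U(\theta')=\sum_xg(x)(\theta'-\theta)[x]-\frac s2\|\theta'-\theta\|_u^2-\mathrm{KL}(\theta'\|\rho).
$$
Let $\hat\theta$ be its maximizer, and put $\Psi(s,u)=\mathbb E_gU(\hat\theta)$. Expanding the square shows that $\hat\theta$ depends only on $s$, $u$ and the values $su(x)\theta[x]+g(x)$. For $(s,u)=(s_j,u_j)$ it is therefore a valid choice of $\hat\theta_j$.

We have $\Psi(s,0)=0$ and $\Psi(s,u)\ge U(\theta)\ge-K$. Moreover,
$$
\Psi(s/2,u)\ge\Psi(s,u)+\frac s4\mathbb E_g\|\hat\theta-\theta\|_u^2,\qquad\Psi(s,u')\le\Psi(s,u)+\tfrac12|u'-u|\quad\text{for }u'\ge u.
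$$
The first inequality follows by using $\hat\theta$ as a candidate at $s/2$. For the second, a larger quadratic penalty can only lower the maximum. The additional noise is introduced one coordinate at a time, as a term $\xi(\theta'-\theta)[x]$ with an independent $\xi\sim N(0,u'(x)-u(x))$. By Pinsker's inequality $U$ is strongly concave, with $U(\theta')\le U(\hat\theta)-\frac12\|\theta'-\hat\theta\|_1^2$. The maximum therefore rises by at most $\xi(\hat\theta-\theta)[x]+\xi^2/2$, which has mean $(u'(x)-u(x))/2$.

Since $s_j/2=s_{j-1}$, the two inequalities give
$$
\frac{s_j}4\mathbb E_g\|\hat\theta_j-\theta\|_{u_j}^2\le\Psi(s_{j-1},u_{j-1})-\Psi(s_j,u_j)+\tfrac12|u_j-u_{j-1}|.
$$
Sum over $j$, average over $\zeta$, and use (6) and (7) to obtain
$$
\sum_{j=1}^J2^j\,\mathbb E\|\theta-\theta_j\|_{u_j}^2\le64D.
$$
The weights $u_{j+1}$ are determined by $\mathcal P_j$, and (5) gives $2^j\mathbb E[(\theta-\theta_j)[x]^2\mid\mathcal P_j]\le9$. Passing from $u_j$ to $u_{j+1}$ for $j=0,\dots,J$ therefore adds at most $9(1+\ell)$ in total. This proves the first claim.

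*Entropy.* Let $I_j=\mathbb E\,\mathrm{KL}(\theta_j\|\rho)\in[0,K]$. By the splitting rule,
$$
\mathrm{Ent}(\mathcal P_j)-\mathrm{Ent}(\mathcal P_{j-1})\le G_j(\mathcal P_j)-G_j(\mathcal P_{j-1})\le2^j(I_j-I_{j-1}+2e_{j-1}).
$$
Hence $\sum_j2^{-j}\mathrm{Ent}(\mathcal P_j)\le2(K+146D)\le300D$. ∎

**Lemma A.10 (Conditional variances).** *Let $V_j=\sum_t\mathbb E\,\mathrm{Var}(f_t(\theta)\mid\mathcal P_j)$ and $M=\log(e+(J+1)/D)$. Then $\sum_{j=0}^J2^jV_j\le CNDM$.*

*Proof.* Given $\zeta$, draw an index $Z$ from $p$, and let $d_j=2^j\mathbb E(\theta_{j+1}-\theta_j)[Z]^2$.

*Increments.* Compare the joint law of $Z$ and the cell of $\mathcal P_{j+1}$ with the reference law in which they are conditionally independent given $\mathcal P_j$. The divergence is $I(Z;\mathcal P_{j+1}\mid\mathcal P_j)$. These divergences sum to
$$
I(Z;\zeta)\le\mathbb E\,\mathrm{KL}(p\|p^\circ)\le\ell.
$$
Under the reference law, $X=2^{j/2}(\theta_{j+1}-\theta_j)[Z]$ has $\mathbb Ee^{X^2/8}\le3$, by (5) and Jensen's inequality. It also has $\mathbb EX^2\le e_j$, because $p_j\le u_{j+1}$. Lemma A.1(c) and Lemma A.9 give
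$$
\sum_{j=0}^Jd_j\le16M\ell+146D+24(J+1)e^{-M}\le CDM.
$$

*Variances.* Let $\theta'$ be a copy of $\theta$ that is conditionally independent of $(\zeta,Z)$ given $\mathcal P_j$. By symmetry, (2) and Jensen's inequality,
$$
V_j=\sum_t\mathbb E\big(f_t(\theta)-f_t(\theta')\big)_+^2\le N\,\mathbb E(\theta-\theta')[Z]^2\le N\big(\mathbb E(\theta-\theta_j)[Z]^2+2^{-j}e_j\big).
$$
In the last step the cross term vanishes, because $\theta'-\theta_j$ has conditional mean zero. Now write $\theta-\theta_j=\sum_{i=j}^J(\theta_{i+1}-\theta_i)$. Cauchy–Schwarz with the weights $2^{-(i-j)/2}$ gives
$$
2^j\,\mathbb E(\theta-\theta_j)[Z]^2\le4\sum_{i=j}^J2^{-(i-j)/2}d_i.
$$
Summing over $j$ yields $\sum_j2^jV_j\le N(16\sum_id_i+\sum_je_j)\le CNDM$. ∎

**Proof of Theorem 2.** Let $\zeta^{(j)}=\mathbb E[\zeta\mid\mathcal P_j]$ and $f^{(j)}=\mathbb E[f(\theta)\mid\mathcal P_j]$. The moment assumption implies $\mathbb E\zeta=0$. For a cell $B$, (DV) gives
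$$
\langle v,\mathbb E[\zeta\mid B]\rangle\le\log(1/\mathbb P(B))+\|v\|^2.
$$
Choosing $v=\mathbb E[\zeta\mid B]/2$ shows that $\mathbb E\|\zeta^{(j)}\|^2\le4\,\mathrm{Ent}(\mathcal P_j)$. Also $\|\zeta^{(J+1)}\|^2\le N\le2^J$. By Lemma A.9,
$$
\sum_{j=0}^J2^{-j}\,\mathbb E\|\zeta^{(j+1)}\|^2\le CD.
$$
Since $\mathbb E\|f^{(j+1)}-f^{(j)}\|^2\le V_j$, Cauchy–Schwarz and Lemma A.10 give
$$
\begin{aligned}
\mathbb E\langle\zeta,f(\theta)\rangle&=\sum_{j=0}^J\mathbb E\big\langle\zeta^{(j+1)},f^{(j+1)}-f^{(j)}\big\rangle\\
&\le\Big(\sum_{j=0}^J2^{-j}\,\mathbb E\|\zeta^{(j+1)}\|^2\Big)^{1/2}\Big(\sum_{j=0}^J2^jV_j\Big)^{1/2}\le CD\sqrt{NM}.
\end{aligned}
$$
Finally, $M\le C\log(2+D^{-1}\log N)$. ∎
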